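# On the Stochastic Stability of Deep Markov Models at Arbitrary Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based stability certificates for deep Markov models (DMMs) require the mean network to be a contraction. We show that in high dimension a single random layer removes this requirement. Take any bounded, centered Lipschitz network that satisfies a scalar condition on its radial growth, follow it by a fixed Gaussian readout, and add isotropic Gaussian noise. At every gain and every positive noise level, with overwhelming probability, the transition kernel contracts the Wasserstein distance exponentially, with constants independent of the dimension $n$. The model therefore satisfies a dimension-free Poincaré inequality and mixes from every initial state in $O(\log n)$ steps, within a window of bounded width. In particular, the classical noisy random tanh network mixes rapidly and exhibits cutoff at all gains, including those at which its trajectories are expected to be chaotic.

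## 1 Introduction

A deep Markov model draws its next state from a distribution computed by a neural network. Such a model is useful over long horizons only if its statistics settle, and settle quickly. Drgoňa et al. (2021) proposed to certify this by bounding the operator norms of the network below one and applying the Banach fixed-point theorem. They also identified the price: such bounds exclude rich dynamics, chaos included. Their remedy was to impose contraction only far from the origin.

That remedy gives no useful rate in high dimension. A model with bounded mean is always ergodic, but it may remain trapped for a time exponential in $n$. The question is whether a strongly expanding network can keep the dimension-free guarantees of a contractive one.

We answer it affirmatively for models with a Gaussian last layer. Their trajectories need not contract, but their *laws* do. The contributions are:

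1. **Stability analysis by Fisher information.** We use a hierarchy of conditions that starts with the Lipschitz condition and characterizes Wasserstein contraction (Lemma 1).
2. **Contraction at arbitrary gain.** Our main result verifies this criterion with no smallness assumption on the network and no restriction on its depth or architecture (Theorem 3).
3. **Rapid mixing.** We deduce mean-square stability at a dimension-free rate, logarithmic mixing and a bounded mixing window (Corollary 5).
4. **Design and case studies.** We give a design rule that needs no smallness of the hidden weights, and treat shallow and deep random tanh networks.

The proof rests on an entropy budget. The present state holds only $O(n)$ nats about all past noise, so it forgets *typical* directions of old noise. The difficulty is to prove the same for the *worst* direction from the *worst* initial state, when both depend on the weights.

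## 2 Related Work

Drgoňa et al. (2021) constrain DMMs through operator norms, and Lawrence et al. (2020) through Lyapunov functions. Coupling methods allow expansion in a bounded region (Eberle, 2016), but their rates deteriorate exponentially with its squared radius, here of order $n$ in units of the noise. Monmarché (2022) obtains $\mathcal W_2$ contraction for diffusions with large noise.

Random asymmetric networks are predicted to be chaotic at large gain (Sompolinsky et al., 1988; Molgedey et al., 1992), yet to have no glassy phase at positive noise (Crisanti and Sompolinsky, 1987). Rigorous mean-field limits go back to Ben Arous and Guionnet (1995) and Moynot and Samuelides (2002); see Arnese and Hu (2026) and Touboul (2026) for recent progress. They concern finite horizons and initial states independent of the weights, and do not bound mixing times. For the symmetric Sherrington–Kirkpatrick model, cutoff is known in the high-temperature phase (OpenAI, 2026). We know of no published subexponential mixing bound for the random tanh network at large gain and small noise.

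We borrow several ideas. Recursion (9) is the analogue of the equations of Mézard and Sakellariou (2011). Adaptive Gaussian conditioning follows Bolthausen (2014), and charging an adaptive choice by its information follows Russo and Zou (2016). Our first-moment bound on closed paths is in the spirit of Kac–Rice counts of equilibria (Wainrib and Touboul, 2013). Lemma 1 combines reverse and local Poincaré inequalities in the manner of Bakry et al. (2014). The Lipschitz bound for entropy is due to Polyanskiy and Wu (2016), and the window argument to Pedrotti and Salez (2025).

## 3 Methodology

We first characterize contraction for a general Gaussian transition, then define the model and prove the main theorem from one estimate. That estimate is proved in the supplementary material.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $M[v]=v^\top Mv$. The variance of a vector is the trace of its covariance. Let $\gamma_{m,\tau}=\mathcal N(m,\tau I/n)$. The letter $\xi$ denotes a sample of $\gamma_{0,1}$, so states have norm of order one. Constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line and never depend on $n$.

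### 3.1 Equivalence of Contraction with Decay of Fisher Information

Let $P$ be the kernel of $x_{t+1}=f(x_t)+\xi_{t+1}$, where $f$ is $L_f$-Lipschitz, and let $P_x^t$ be the law of $x_t$ given $x_0=x$. Write $\mathbb E_y$ for the chain started from $x_1=y+\xi_1$. Define
$$M_s(y)=n\operatorname{Cov}_y\big(\mathbb E_y[\xi_1\mid x_s]\big)\preceq I,\qquad \mathcal I_s(x)=Df(x)^\top M_s(f(x))\,Df(x).$$
Then $n\mathcal I_s(x)$ is the Fisher information that $x_s$ carries about $x_0=x$.

**Lemma 1.** *The following are equivalent. The constants in each statement depend only on $L_f$ and on those in any other.*

1. *For some $s\ge1$ and $\rho<1$, $s\|\mathcal I_s(x)\|\le\rho$ for almost every $x$.*
2. *For all $x,x'$, $t\ge1$ and Lipschitz $F$,*
$$\mathcal W_2(P_x^t,P_{x'}^t)\le C\theta^t|x-x'|,\qquad \operatorname{Var}_{P_x^t}F\le \frac Cn\int|\nabla F|^2\,dP_x^t. \tag{1}$$
3. *For some $T$, $\operatorname{Lip}(P^TF)\le\frac12\operatorname{Lip}(F)$ for all bounded Lipschitz $F$.*

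*Proof.* For bounded $F$, Gaussian integration by parts and Cauchy–Schwarz give
$$\partial_v\mathbb E_yF(x_s)=n\,\mathbb E_y[\langle v,\xi_1\rangle F(x_s)],\qquad \langle\nabla P^sF(x),v\rangle^2\le n\,\mathcal I_s(x)[v]\operatorname{Var}_{P_x^s}F. \tag{2}$$
Let $F$ also be Lipschitz, and put $F_t=P^{T-t}F$ and $G_t=\mathbb E_y|\nabla F_t(x_t)|^2$. Apply the Gaussian Poincaré inequality to each increment of the martingale $F_t(x_t)$. This gives $n\operatorname{Var}_yF(x_T)\le\sum_{t=1}^TG_t$ and, with (2),
$$|\nabla F_t(x_t)|^2\le\|\mathcal I_s(x_t)\|\sum_{j=1}^s\mathbb E\big[|\nabla F_{t+j}(x_{t+j})|^2\mid x_t\big],\qquad t+s\le T. \tag{3}$$
Also $G_t\le L_f^2G_{t+1}$ and $|\nabla_y\mathbb E_yF(x_T)|^2\le G_1$.

Under statement 1, (3) gives $G_t\le\rho\max_{1\le j\le s}G_{t+j}$, so $G_t\le C\theta^{T-t}G_T$. This proves the variance bound and, by Kuwada's duality (B6 in Section A.1), the $\mathcal W_2$ bound. Statement 2 clearly implies statement 3.

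Under statement 3, $P^sF$ is $C\theta^s\sqrt n$-Lipschitz whenever $|F|\le1$. For $|v|=1$ let $Y=\sqrt n\,\mathbb E[\langle Df(x)v,\xi_1\rangle\mid x_s]$. By (2), $\mathbb E|Y|\le C\theta^s$. Since $\mathbb EY^4\le3L_f^4$, Hölder's inequality gives $\mathcal I_s(x)[v]=\mathbb EY^2\le C\theta^{2s/3}$. ∎

For $s=1$ the criterion reads $\operatorname{Lip}(f)<1$. The threshold $1/s$ is sharp, since a random walk has $\mathcal I_s=I/s$.

### 3.2 Deep Markov Models with a Gaussian Readout

We consider the transition
$$x_{t+1}=W\Phi(x_t)+\sigma\xi_{t+1},\qquad\sigma>0. \tag{4}$$
The deterministic map $\Phi:\mathbb R^n\to\mathbb R^N$ comprises all hidden layers. The readout $W$ has independent $\mathcal N(0,1/n)$ entries. It is drawn once and used at every step.

Fix arbitrary $L,g<\infty$ and $\kappa<1$. For all $\tau\in[\sigma^2,\sigma^2+g^2]$ we assume:

- **(A1)** $N\le Ln$, $\operatorname{Lip}(\Phi)\le L$ and $|\Phi|\le g$.
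- **(A2)** $\int\Phi\,d\gamma_{0,\tau}=0$. This holds whenever $\Phi$ is odd.
- **(A3)** $|\langle\Phi(x),D\Phi(x)x\rangle|\le\kappa(\sigma^2+|\Phi(x)|^2)$ outside a set of $\gamma_{0,\tau}$-measure $e^{-n/L}$.

Assumption (A3) concerns only how the scalar $|\Phi|$ varies along rays. It holds at every gain in the examples of Sections 3.4, 4.1 and 4.2.

### 3.3 Stability of Deep Markov Models

We use the notion of stability adopted by Drgoňa et al. (2021).

**Definition 2.** The model is *mean-square stable* if $\mathbb Ex_t$ and $\mathbb Ex_tx_t^\top$ converge as $t\to\infty$.

**Theorem 3.** *Assume (A1)–(A3). There are $C,c>0$ and $\theta<1$, depending only on $(L,g,\sigma,\kappa)$, such that with probability at least $1-Ce^{-cn}$ over $W$, the kernel of (4) satisfies (1) for all $x,x'$, $t$ and $F$.*

By rescaling we take $\sigma=1$ in all proofs. Put $f=W\Phi$, $C_0=2+\sqrt L$ and $R=1+C_0g$.

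**Convention.** We argue along an arbitrary sequence $n\to\infty$, $\Phi=\Phi_n$, with $W$ conditioned on an arbitrary event of probability $e^{-o(n)}$ contained in $\{\|W\|\le C_0\}$. A statement holds *with high probability* (w.h.p.) if its probability tends to one along every such sequence. Conditioning on the failure of a statement about $W$ shows two things. If it holds w.h.p., its unconditioned failure probability is at most $Ce^{-cn}$. And it holds w.h.p. as soon as its probability stays bounded away from zero along every such sequence.

Split each noise vector as $\xi_t=\xi_t'+\xi_t''$, with independent halves of law $\gamma_{0,1/2}$. For fixed $W$ and $s\ge2$, define the normalized conditional mutual information
$$i_s(y)=\tfrac1n\,I_y(\xi_1'';x_s\mid\xi_1',\dots,\xi_s').$$
It measures memory averaged over directions. The key estimate says that it also controls the worst direction.

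**Proposition 4.** *There are $C$ and $\theta<1$ such that for each fixed $s$, w.h.p., for all $|y|\le R$,*
$$\|M_s(y)\|\le\Xi_s(y):=C\theta^s+C\sum_{r=2}^{s-2}\theta^r\,\mathbb E_y\,i_{s-r}(f(x_r)). \tag{5}$$

*Proof of Theorem 3.* With $h$ denoting differential entropy, let $h_s(y)=\frac1n[h(x_s\mid\xi')-h(\xi_s'')]$. Since $|f|\le R$, we have $0\le h_s\le C$. The Markov property gives
$$i_s(y)=h_s(y)-\mathbb E_yh_{s-1}(f(x_1)).$$
Telescoping yields the entropy budget
$$\sum_{t=1}^{u-2}\mathbb E_y\,i_{u-t}(f(x_t))\le C\qquad\text{for every }u. \tag{6}$$

Next, $h_s$ is Lipschitz with a constant independent of $n$. Given $\xi'$, the vector $X=f(x_{s-1})+\xi_s''$ has a density $p$ with $|\nabla\log p(x)|\le2n(|x|+R)$. Let $\tilde X$ and $\tilde p$ correspond to the start $\tilde y$ and the same noise. Then
$$h(X)-h(\tilde X)\le\mathbb E\log\tilde p(\tilde X)-\mathbb E\log\tilde p(X)\le nC^s|y-\tilde y|.$$
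Hence $\Xi_s$ is Lipschitz, and $\Xi_s(f(x_t))$ has variance $O(1/n)$ for fixed $s,t$.

Fix integers $T\ge S$, and a matrix $W$ for which (5) holds for all $s\le S$. Let $|y|\le R$. For each $r$ the map $(t,s)\mapsto(t+r,t+s)$ is injective, so (6) gives
$$\sum_{s\le S}\sum_{t\le T}\mathbb E_y\Xi_s(f(x_t))\le CT,$$
with $C$ independent of $S$ and $T$. The harmonic series diverges. So if $S$ is a large enough constant, there is $s=s(y)\le S$ such that the numbers $\alpha_t=L_f^2\,\mathbb E_y\Xi_s(f(x_t))$ satisfy $e\sum_{t\le T}\alpha_t\le T/(2s)$.

Let $F$ be bounded and 1-Lipschitz. All gradients $\nabla F_t$ are bounded by $C^T$. Thus (3), (5) and the variance bound give
$$G_t\le\alpha_t\sum_{j=1}^sG_{t+j}+o(1),\qquad t\le T-s,$$
uniformly in $F$ and $y$. The sums $D_t=\sum_{j=0}^{T-t}e^{-j/s}G_{t+j}$ then satisfy $D_t\le(1+e\alpha_t)e^{-1/s}D_{t+1}+o(1)$. Therefore
$$G_1\le D_1\le C^Se^{-T/(2S)}+o(1).$$
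For a large constant $T$ this is statement 3 of Lemma 1. ∎

**Corollary 5.** *On the event of Theorem 3, the model has a unique invariant law $\pi$, which satisfies the Poincaré inequality in (1). For every initial state $x$ and every $t\ge1$,*
$$|\mathbb Ex_t-\mathbb E_\pi x|+\|\mathbb Ex_tx_t^\top-\mathbb E_\pi xx^\top\|_F\le C\theta^t,\qquad \|P_x^t-\pi\|_{TV}\le C\sqrt n\,\theta^t.$$
*So the model is mean-square stable, and $t_{\rm mix}(x,\varepsilon)\le C\log(n/\varepsilon)$ for $\varepsilon<1/2$. Moreover,*
$$t_{\rm mix}(x,\varepsilon)-t_{\rm mix}(x,1-\varepsilon)\le C\log(1/\varepsilon).$$

*Proof.* The Banach fixed-point theorem in the $\mathcal W_2$ metric gives $\pi$. Since $f$ is bounded, $\mathcal W_2(P_x^t,\pi)\le C\theta^t$, which gives the moment bounds. One Gaussian step gives
$$\|\mu P-\nu P\|_{TV}\le C\sqrt n\,\mathcal W_1(\mu,\nu). \tag{7}$$
The total variation bound follows, and the Poincaré inequality passes to the limit.

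If $\|P_x^t-\pi\|_{TV}\le1-\varepsilon$, both laws dominate $\varepsilon\nu$ for some probability measure $\nu$. A 1-Lipschitz function has variance at most $C/n$ under each, so both its means lie within $C/\sqrt{\varepsilon n}$ of its $\nu$-mean. Hence
$$\mathcal W_1(P_x^t,\pi)\le C/\sqrt{\varepsilon n}. \tag{8}$$
By (1) and (7), the total variation distance $r$ steps later is at most $C\theta^r/\sqrt\varepsilon$. ∎

### 3.4 Design of Stable Deep Markov Models

Let $h$ be any Lipschitz network with $O(n)$ outputs. It may have any depth, biases, ReLU units and pretrained weights. Set
$$\tilde h(x)=h(x)-h(-x),\qquad \Phi=\frac{g\,\tilde h}{\max(|\tilde h|,r)}.$$
Suppose the features are nondegenerate: $\int|\tilde h|\,d\gamma_{0,\tau}\ge2r>0$ on the relevant range of $\tau$. By Gaussian concentration, $|\Phi|$ is locally constant outside an exponentially small set, so (A1)–(A3) hold. Antisymmetrizing, normalizing and appending an independent Gaussian readout therefore yields a stable model at any gain, with constants depending only on $\operatorname{Lip}(h)$, $r$, $g$, $\sigma$ and the bound on $N/n$.

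## 4 Case Studies

### 4.1 Effect of the Gain

In the coordinates $X=\sqrt n\,x$, the classical random network is
$$X_{t+1}=gW\tanh(X_t)+\mathcal N(0,\sigma^2I).$$
Since $0\le u\tanh(u)\tanh'(u)\le\tanh^2(u)$, assumption (A3) holds everywhere with $\kappa=g^2/(\sigma^2+g^2)$. For large $n$ the norm condition fails once $g>1/2$, and the origin of the noiseless system is unstable once $g>1$. Theorem 3 applies for all $g,\sigma>0$.

The mixing time also diverges. Start from $X_0=(1,\dots,1)$ and use the notation of (9). The vectors $m_t$ arise from finitely many adaptive products with $W$. Gaussian conditioning and the first Hermite coefficient of $\tanh$ give $|m_{t+1}|\ge c|m_t|-o(1)$. By Lemma 7, $|\mathbb Ex_t|$ stays bounded below for each fixed $t$. Since $\pi$ is symmetric, (8) forces $\|P_x^t-\pi\|_{TV}\to1$. With the bounded window, this proves **cutoff at every gain and every noise level**.

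### 4.2 Effect of Depth

Let $h_0(x)=x$ and $h_l=n^{-1/2}\tanh(\sqrt n\,g_lW_lh_{l-1})$, where the $W_l$ are independent square matrices with $\mathcal N(0,1/n)$ entries. Let $\Phi=gh_d$. We check (A3).

Fix $x$ with norm in a compact subset of $(0,\infty)$, and put $\dot h_l=Dh_l(x)x$. Given the earlier layers, the coordinates of $(W_lh_{l-1},W_l\dot h_{l-1})$ are independent Gaussian pairs. So each layer multiplies $\langle h_l,\dot h_l\rangle/|h_l|^2$ by
$$\mathbb E[u\tanh u\,\tanh'u]\,/\,\mathbb E\tanh^2u\in[0,1],$$
for a centered Gaussian $u$. By Bernstein's inequality this holds up to any fixed error, with exponentially small failure probability. Fubini's theorem and Markov's inequality, on a $1/n$-grid of values of $\tau$, give (A3) with probability $1-Ce^{-cn}$. The theorem thus covers every fixed depth and all gains $g_l$.

### 4.3 Effect of Removing the Assumptions

The readout must be generic. The map $\Phi(x)=\tanh(2\langle x,e_1\rangle)e_1$ satisfies (A1)–(A3). With $W=I$, the first coordinate has two stable equilibria and noise of size $n^{-1/2}$, so (1) fails.

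Some radial condition is also needed. Take $\Phi(x)=b(|x|)x$ and a deterministic start. Gaussian conditioning gives $|x_{t+1}|^2=\sigma^2+b(|x_t|)^2|x_t|^2+o(1)$. If this scalar recursion has two fixed points, (1) fails.

## 5 Conclusion

For the models considered here, contraction of the mean network is unnecessary for dimension-free stochastic stability. A Gaussian readout and any positive noise level make a fixed power of the kernel a contraction on probability laws. The fixed-point argument then applies in that space, at every gain.

## 6 Limitations and Broader Impact

We assume constant isotropic noise and bounded, centered features. Variance networks and uncentered features are not covered. The readout must be independent of the hidden layers, so the guarantee need not survive joint training. The constants come partly from Ramsey's theorem and are not practical certificates. We do not locate the cutoff time. The work is theoretical, and we foresee no direct adverse use.

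## A Supplementary Material

### A.1 Background

We use Gaussian concentration, the Gaussian Poincaré inequality, the chain rule and convexity of relative entropy, and the following results.

- **(B1)** (Talagrand, 1996.) If $\gamma$ is Gaussian with covariance $\tau I/n$ in any dimension, then $\mathcal W_2^2(\mu,\gamma)\le2\tau\,\mathrm{KL}(\mu\|\gamma)/n$.
- **(B2)** (Donsker–Varadhan.) $\mathbb E_\mu\varphi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\varphi$. In particular, $\mu(B)\le(\mathrm{KL}(\mu\|\nu)+\log2)/\log(1/\nu(B))$.
- **(B3)** (Hermite expansion.) If $X=m+\sqrt u\,\xi+\sqrt\tau\,\tilde\xi$ with $\xi,\tilde\xi$ independent, then $\operatorname{Var}\mathbb E[\varphi(X)\mid\xi]\le\frac u{u+\tau}\operatorname{Var}\varphi(X)$.
- **(B4)** (Sudakov.) A set of width $\mathbb E\sup_v\langle\xi,v\rangle\le\omega$ has an $\eta$-net with at most $\exp(Cn\omega^2/\eta^2)$ points.
- **(B5)** (Gromov–Milman.) A function on $SO(d)$ that is 1-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $u$ with Haar probability at most $2e^{-cdu^2}$.
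- **(B6)** (Kuwada, 2010.) For a weakly continuous kernel $Q$ on $\mathbb R^n$, the bound $|\nabla QF|^2\le a^2Q|\nabla F|^2$ for all bounded Lipschitz $F$ is equivalent to $\mathcal W_2(Q_x,Q_{x'})\le a|x-x'|$. Here $|\nabla\cdot|$ is the local slope.

Below, the start $y$ is an arbitrary measurable function of $W$ with $|y|\le R$. This makes the conclusions uniform in $y$. Horizons and sample sizes are fixed before $n\to\infty$, and $o(1)$ means convergence to zero in probability. We fix a Borel version of $D\Phi$ with norm at most $L$, and put $\theta_0=g^2/(1+g^2)$.

### A.2 Gaussian Fluctuations from Arbitrary Initial States

In this section we allow the more general chain
$$x_1\sim\gamma_{y,1},\qquad x_{t+1}=W\Phi_t(x_t)+\sqrt\delta\,\xi_{t+1},$$
where $0<\delta\le1$ and each $\Phi_t$ satisfies (A1). Its *mean-field orbit* is $m_1=y$, $\tau_1=1$ and
$$\Psi_t=\mathbb E_{\gamma_{m_t,\tau_t}}\Phi_t,\qquad m_{t+1}=W\Psi_t,\qquad\tau_{t+1}=\delta+\operatorname{Var}_{\gamma_{m_t,\tau_t}}\Phi_t. \tag{9}$$
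Given $W$, the path is a Lipschitz function of the noise, so
$$\|\operatorname{Cov}_y\Phi_t(x_t)\|\le C^t/n. \tag{10}$$

Given $W$, run $k$ paths for a fixed time. They may be independent, or have a joint density bounded by a constant relative to independent paths. Let $\Theta(W)$ be a *label* with at most $e^{H_0n}$ values, and let $\mathcal F$ be generated by the label and the states. In Lemma 6 the maps $\Phi_t$ may depend on the label.

Append the noise vectors with $t\ge2$ to $W$ as columns, obtaining $\hat W$. Then $\|\hat W\|\le C$ w.h.p. Each state after the first equals $\hat Wq$ for a *query* $q=(\Phi_t(x_t),\sqrt\delta\,e)$, where $e$ is a new coordinate vector. The Gram matrix of the queries is at least $\delta I$. Let $\mathcal S$ be their span and $O$ their Gram–Schmidt basis. A *Gaussian matrix* has independent $\mathcal N(0,1/n)$ entries.

**Lemma 6.** *Let $H=H_0+C\log(2k)$. After enlarging the label, the law of this experiment has relative entropy at most $Hn$ with respect to a law $\mathbb Q$ under which $\hat W$ is Gaussian and independent of the label and the initial states. Moreover, there are couplings*
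$$\hat WO=Z+\Delta,\qquad\hat W\Pi_{\mathcal S^\perp}=\Gamma\Pi_{\mathcal S^\perp}+\Delta',\qquad\mathbb E\|\Delta\|_F^2,\ \mathbb E\|\Delta'\|_F^2\le2H,$$
*where $Z$ is Gaussian and independent of the label, and $\Gamma$ is Gaussian and independent of $\mathcal F$.*

*Proof.* Add to the label a rounding $\hat y$ of $y$ to a $k^{-1/2}$-net. Under $\mathbb Q$, let the label be uniform and the initial states independent with law $\gamma_{\hat y,1}$. The log-likelihood ratio is at most
$$\log\#\{\text{labels}\}+\tfrac n2+n\sum_j\langle\xi_1^j,y-\hat y\rangle+o(n),$$
and the term with the sum has mean $O(\sqrt n)$. This proves the first claim for large $n$.

Each query is determined by the label and earlier states. By successive Gaussian conditioning under $\mathbb Q$, the matrix $\hat WO$ is Gaussian and independent of the label, and $\hat W$ is Gaussian on $\mathcal S^\perp$ given $\mathcal F$. Now apply the chain rule and (B1). ∎

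**Lemma 7.** *Fix $T$ and deterministic maps $\Phi_t$. For times up to $T$:*

(a) *Let $U$ be a finite list of bounded $W$-measurable vectors of dimension $O(n)$, containing all $(m_t,\tau_t)$. It has a discrete rounding $\hat U=U+o(1)$ such that*
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(x_1,\dots,x_T\mid\hat U)\,\Big\|\,\bigotimes_t\gamma_{\hat m_t,\hat\tau_t}\Big)=o(n).$$

(b) *Up to $o(1)$, we have $\mathbb E_y\Phi_t(x_t)=\Psi_t$, $|x_t-m_t|^2=\tau_t$ and $|\Phi_t(x_t)-\Psi_t|^2=\tau_{t+1}-\delta$.*

(c) *Let $B$ be a deterministic Borel matrix field with $\|B(x)\|\le C(1+|x|)$, and let $u$ be bounded and $W$-measurable. Then $\langle B(x_t)u,\Phi_s(x_s)-\Psi_s\rangle=o(1)$ for $s\ne t$.*

*Proof.* First, (a) implies (b) and (c). Include $u$ and the vectors $\mathbb E_y\Phi_t(x_t)$ in $U$. By the chain rule and (B1), $x_s=\hat m_s+\sqrt{\hat\tau_s}\,\xi+o(1)$, with $\xi$ independent of $\hat U$ and of the other states. Gaussian concentration gives (c) and the two norms. Conditional expectation given $\hat U$ gives the mean.

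We prove (a) by induction on $T$. Round $U$ with a fixed mesh $\eta$ and use the result as the label. The first term of the chain rule is at most $C\eta n$.

For the term of $x_{t+1}$, run $k$ independent paths to time $t$ and put
$$a_j=\Phi_t(x_t^j)-\frac1k\sum_i\Phi_t(x_t^i).$$
Use (10) between different paths, and (b), (c) at horizon $t$ within a path. They show that $(a_j,0)$ has inner product $o(1)$ with every query, so its projection on $\mathcal S$ is $o(1)$. They also show that the Gram matrix of the $a_j$ is $(\tau_{t+1}-\delta)(I-\mathbf 1\mathbf 1^\top/k)+o(1)$, and that the empirical mean of the features is within $C/\sqrt k$ of $\Psi_t$.

The second coupling of Lemma 6 now gives
$$W\Phi_t(x_t^j)=\hat m_{t+1}+\sqrt{\hat\tau_{t+1}-\delta}\;\tilde\xi^j+e_j,\qquad\frac1k\sum_j\mathbb E|e_j|^2\le C\Big(\frac Hk+\eta\Big)+o(1),$$
where each $\tilde\xi^j\sim\gamma_{0,1}$ is independent of $\mathcal F$. Exceptional events contribute $o(1)$, because $e_j$ has bounded fourth moment. After adding the next noise, convexity bounds the chain-rule term by $n\mathbb E|e_j|^2/(2\delta)$, for any $j$. Let $n\to\infty$, then $k\to\infty$, then $\eta\to0$, and diagonalize. ∎

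### A.3 Relaxation of the Mean-Field Orbit

Return to $\Phi_t=\Phi$ and unit noise. Let $\Psi(m,\tau)$ and $\mathsf v(m,\tau)$ be the mean and variance of $\Phi$ under $\gamma_{m,\tau}$. Both are Lipschitz in $(m,\sqrt\tau)$.

The map $V(\tau)=1+\mathbb E_{\gamma_{0,\tau}}|\Phi|^2$ preserves $[1,1+g^2]$. By (A3),
$$|\tau V'(\tau)|=|\mathbb E_{\gamma_{0,\tau}}\langle\Phi,D\Phi\,x\rangle|\le\kappa V(\tau)+o(1).$$
So $V$ is a contraction in the variable $\log\tau$. Let $\tau_*$ be its fixed point.

**Lemma 8.** *For each $\varepsilon>0$ there is $N_0(\varepsilon)$ such that for every $T$, w.h.p., $|m_t|+|\tau_t-\tau_*|\le\varepsilon$ for all but $N_0(\varepsilon)$ times $t\le T$.*

*Proof.* **Step 1: a chain that shadows the orbit.** Fix a starting time $r$ and a small $\delta$. Set $u_r=1$ and, for $t\ge r$,
$$\Phi_t=\Psi(\cdot,\tau_t-u_t),\qquad u_{t+1}=\delta+\operatorname{Var}_{\gamma_{m_t,u_t}}\Phi_t.$$
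By (B3), $u_{t+1}\le\delta+(u_t/\tau_t)(\tau_{t+1}-1)$. Hence $u_t\le\tau_t$ and $u_t\le C(\theta_0^{t-r}+\delta)$.

The chain $y_r\sim\gamma_{m_r,1}$, $y_{t+1}=W\Phi_t(y_t)+\sqrt\delta\,\xi_{t+1}$ has mean-field orbit $(m_t,u_t)$. Round the numbers $\tau_t-u_t$ to a sufficiently fine finite grid, and apply Lemma 7(b) to each possible rounding. We obtain $t_0=t_0(\delta)$ such that w.h.p.
$$|y_t-m_t|+|\Phi_t(y_t)-\Psi_t|\le C\sqrt\delta\qquad(r+t_0\le t\le T). \tag{11}$$

**Step 2: recurrence.** We claim that for each $\eta>0$ there is $N_1$, independent of $T$, such that w.h.p. any $N_1$ times include three whose means $m_t$ are pairwise within $\eta$.

Choose in turn $S$ large, $\delta_1$ small, $k$ large and $\delta\le1/k$. Discard the first $t_0+S+1$ times. By Ramsey's theorem, if $N_1$ is large, the remaining times include $t_1,\dots,t_k$ with the following property. For each lag $0\le s\le S$, the numbers $\tau_{t_j-s}$ agree within $\delta$, and
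$$|\Psi_{t_i-s}-\Psi_{t_j-s}|^2=2w_s+O(\delta)\qquad(i\ne j)$$
for some $w_s\ge0$. Let $\bar\Psi_s$ be the average of these $k$ vectors. After centering, their Gram matrix has bounded norm and diagonal entries $w_s+O(1/k)$.

Apply Lemma 6 to one shadow path started at time 1. The label holds the grid values and $\delta_1$-roundings $\bar m_s$ of $W\bar\Psi_s$. Thus $H\le CS\log(1/\delta_1)$, independently of $k$ and $T$. With probability at least $1/2$ we have $\|\Delta\|_F^2\le4H$. Then (11) gives
$$m_{t_j-s+1}=\bar m_s+Zc_j+e_j,\qquad|c_j|=\sqrt{w_s},$$
where the $e_j$ have root mean square at most $\omega=C(\delta_1+\sqrt{H/k})$.

The matrix $Z$ has a fixed number of columns. Gaussian concentration therefore holds uniformly over bounded $c_j$ and over scalar parameters. For $\tau=\tau_{t_1-s+1}$, it gives
$$\frac1k\sum_j\chi(m_{t_j-s+1})=\mathbb E_{\gamma_{\bar m_s,w_s}}\chi+O(\omega)$$
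for both $\chi=|\Psi(\cdot,\tau)-\Psi(\bar m_s,\tau+w_s)|^2$ and $\chi=\mathsf v(\cdot,\tau)$.

Call the two Gaussian expectations $a$ and $b$. For $s\ge2$ we get $w_{s-1}\le a+O(\omega)$ and $\tau_{t_1-s+2}=1+b+O(\omega)$. By (B3), $a\le w_sb/\tau$. Since $b\le g^2$,
$$\frac{w_{s-1}}{\tau_{t_1-s+2}}\le\theta_0\frac{w_s}{\tau_{t_1-s+1}}+O(\omega).$$
Hence $|m_{t_i}-m_{t_j}|^2\le C(w_1+\delta)\le C(\theta_0^S+\omega)\le\eta^2$. This holds with probability at least $\frac12-o(1)$, and so w.h.p. by our convention.

**Step 3: recurrent steps are typical.** Define
$$d(\rho,m)=\sup_\chi|\chi(m)-\mathbb E\chi(\rho\xi)|,$$
where $\chi$ ranges over $|\Psi(\cdot,\tau)|^2$ and $\mathsf v(\cdot,\tau)$ with $1\le\tau\le1+g^2$. The function $d$ is Lipschitz, and $\mathbb P(d(\rho,\rho\xi)>\varepsilon/4)\le e^{-c_1n}$ for $\rho\le g+2$, where $c_1=c_1(\varepsilon)\le1$. Call $t$ *atypical* if $d(|\Psi_t|,m_{t+1})>\varepsilon$.

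Take $\eta=c_1/20$, and a new $\delta$ that is small relative to $\eta$ and $\varepsilon$. Suppose there are more than $(t_0+2)N_1$ atypical times. Step 2 provides atypical times $r<t<r'$, spaced by at least $t_0+2$, with $|m_r-m_{r'}|\le\eta$. Identifying Gaussian laws with their densities, give the closed path $\mathbf y=(y_r,\dots,y_{r'-1})$ the weight
$$\Lambda_W(\mathbf y)=\gamma_{W\Phi_{r'-1}(y_{r'-1}),1}(y_r)\prod_{s=r}^{r'-2}\gamma_{W\Phi_s(y_s),\delta}(y_{s+1}).$$
Let $B$ be the set of paths with all $|y_s|\le R+2$ and $d(|\Phi_t(y_t)|,y_{t+1})>\varepsilon/2$.

By (11), with probability at least $1/2$ the shadow path started at $r$ lies in $B$ and satisfies $|y_r-m_r|\le2$ and $|W\Phi_{r'-1}(y_{r'-1})-m_r|\le2\eta$. On such paths $\Lambda_W$ is at least $e^{-6\eta n}$ times the shadow density. Thus
$$\int_B\Lambda_W\ge\tfrac12e^{-6\eta n}. \tag{12}$$

Now fix the times and the grid values, and average over the unconditioned $W$. For fixed $\mathbf y$, $\mathbb E\Lambda_W(\mathbf y)$ is the density at $(y_{r+1},\dots,y_{r'-1},y_r)$ of a centered Gaussian with covariance
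$$\big(Q(\mathbf y)+\operatorname{diag}(\delta,\dots,\delta,1)\big)\otimes I/n,$$
where $Q(\mathbf y)$ is the Gram matrix of the vectors $\Phi_s(y_s)$.

Split $B$ into $n^{O(1)}$ pieces on which $Q$ varies by at most $1/n$. Freezing $Q$ on a piece changes this density by a bounded factor. Under the frozen law, $y_{t+1}\sim\gamma_{0,Q_{tt}+\delta}$, so the piece has probability at most $e^{-c_1n}$. Therefore $\mathbb E\int_B\Lambda_W\le n^{O(1)}e^{-c_1n}$. By Markov's inequality and a finite union bound, (12) has exponentially small probability. So w.h.p. the number of atypical times is bounded independently of $T$.

**Step 4: conclusion.** Let $\Sigma_t=|\Psi_t|^2+\tau_{t+1}\in[1,1+g^2]$. At a typical time, the definition of $d$, (A2) and (B3) give
$$|\Sigma_{t+1}-V(\Sigma_t)|\le2\varepsilon,\qquad\frac{|\Psi_{t+1}|^2}{\Sigma_{t+1}}\le\theta_0\frac{|\Psi_t|^2}{\Sigma_t}+3\varepsilon.$$
After $C\log(1/\varepsilon)$ consecutive typical times, $|m_t|+|\tau_t-\tau_*|\le C\sqrt\varepsilon$. Renaming $\varepsilon$ finishes the proof. ∎

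### A.4 Stability of the Averaged Linearization

We will follow tangent vectors of the form $w+\lambda x$. Define the linear maps
$$\mathcal K(x)(w,\lambda)=\big(a,\langle a,\Phi(x)\rangle/\tau_*\big),\quad a=D\Phi(x)(w+\lambda x),\qquad\mathcal L_\mu=\operatorname{diag}(W,1)\,\mathbb E_\mu\mathcal K.$$
Let $\gamma_*=\gamma_{0,\tau_*}$ and $\mathcal M_\varepsilon=\{\mu:\mathrm{KL}(\mu\|\gamma_*)\le\varepsilon n\}$.

**Lemma 9.** *There are $\varepsilon_0>0$ and $\ell$ such that, w.h.p., every product of $\ell$ matrices from $\{\mathcal L_\mu:\mu\in\mathcal M_{\varepsilon_0}\}$ has norm at most $1/4$.*

*Proof.* Put $J=\mathbb E_{\gamma_*}D\Phi$, $A=WJ$ and $\tilde J_\mu=\mathbb E_\mu D\Phi-J$. Then
$$\mathcal L_\mu(w,\lambda)=\big(Aw+W(\tilde J_\mu w+\lambda o_\mu),\ \langle\iota_\mu,w\rangle+\beta_\mu\lambda\big),$$
where $o_\mu=\mathbb E_\mu[D\Phi\,x]$, $\iota_\mu=\mathbb E_\mu[D\Phi^\top\Phi]/\tau_*$ and $\beta_\mu=\mathbb E_\mu\langle\Phi,D\Phi\,x\rangle/\tau_*$. These are bounded for $\mu\in\mathcal M_\varepsilon$. By (A3), (B1) and (B2), $|\beta_\mu|\le\kappa+C\sqrt\varepsilon$.

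**Step 1: powers of $A$.** Bessel's inequality gives $\|J\|_F^2/n\le(\tau_*-1)/\tau_*\le\theta_0$. The map
$$\Phi^\circ(x)=\frac{Jx}{\max(1,|Jx|/2g)}$$
satisfies (A1)–(A3) with other constants, and its fixed point satisfies $\tau_*^\circ\|J\|_F^2/n\le g^2$. By concentration of $|Jx|$, its mean-field orbit obeys $m_{t+1}=c_tAm_t+o(1)$ with $c\le c_t\le1$. Moreover $c_t=1$ in a fixed neighborhood of $(0,\tau_*^\circ)$.

By Lemma 8 for $\Phi^\circ$, the products $c_1\cdots c_t$ are bounded below independently of $t$. Applying that lemma again with a smaller $\varepsilon$, every unit vector $y$ satisfies $|A^ty|\le1/2$ for some bounded $t$. Hence w.h.p. $\|A^t\|\le C\theta^t$ for all $t$.

**Step 2: $\|\tilde J_\mu\|_F^2\le C\sqrt\varepsilon\,n$.** Let $X=\tilde J_\mu^\top\Phi$. For small $u>0$, push $\mu$ forward by the bi-Lipschitz map $x\mapsto x+uX(x)$. The image has nonnegative relative entropy with respect to $\gamma_*$, so a change of variables gives
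$$u\,\mathbb E_\mu\Big[\frac{\operatorname{div}X}n-\frac{\langle x,X\rangle}{\tau_*}\Big]\le\varepsilon+Cu^2.$$
Take $u=\sqrt\varepsilon$. The bracket has mean zero under $\gamma_*$. By (B1), the means of $\langle x,X\rangle$ under $\mu$ and $\gamma_*$ differ by $O(\sqrt\varepsilon)$. The claim follows, because $(\mathbb E_\mu-\mathbb E_{\gamma_*})\operatorname{div}X=\|\tilde J_\mu\|_F^2$.

**Step 3: small widths.** Consider the deterministic sets
$$\mathcal O=\{o_\mu,\ \tilde J_\mu v\},\qquad\mathcal U=\{\iota_\mu,\ \tilde J_\mu^\top v\},\qquad\mu\in\mathcal M_\varepsilon,\ |v|\le1.$$
Choose $\mu$ as a function of $\xi$, and then draw $x,x'$ independently from $\mu$. We have $I(\xi;x,x')\le2\varepsilon n$. By (B1), $\xi$ is within $2\sqrt\varepsilon$ in $L^2$ of a Gaussian vector independent of $(x,x')$. Therefore $\mathbb E\langle\xi,o_\mu\rangle\le C\sqrt\varepsilon$, and
$$\mathbb E|\tilde J_\mu^\top\xi|^2=\mathbb E\big\langle(D\Phi(x)-J)^\top\xi,(D\Phi(x')-J)^\top\xi\big\rangle\le\tfrac1n\mathbb E\|\tilde J_\mu\|_F^2+C\sqrt\varepsilon.$$
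So $\mathcal O$ has width at most $C\varepsilon^{1/4}$. The same argument applies to $\mathcal U$.

For fixed $o$, the vector $A^jWo$ is computed by $j+1$ adaptive products with $W$. Under the unconditioned law it equals $Zc$, where $Z$ is Gaussian with $j+1$ columns and $|c|\le C^{j+1}$ when $\|W\|\le C_0$. Hence for fixed $u$, the event $|\langle u,A^jWo\rangle|>\omega/2$ has probability at most $e^{-c(j,\omega)n}$. By (B4) and a union bound, for any $\ell,\omega$ and small enough $\varepsilon$, w.h.p.
$$|\langle u,A^jWo\rangle|\le\omega\qquad(u\in\mathcal U,\ o\in\mathcal O,\ j\le\ell). \tag{13}$$

**Step 4: products.** Let $(w_{t+1},\lambda_{t+1})=\mathcal L_{\mu_t}(w_t,\lambda_t)$, starting from a unit vector. Then
$$w_t=A^tw_0+\sum_{s<t}A^{t-1-s}W(\tilde J_{\mu_s}w_s+\lambda_so_{\mu_s}).$$
For $t\le\ell$, Step 1 and (13) give $|\tilde J_{\mu_t}w_t|+|\langle\iota_{\mu_t},w_t\rangle|\le C\theta^t+C^\ell\omega$. If $C^\ell\omega\le\theta^\ell$, it follows that $|\lambda_t|\le C(t+1)\theta^t$, and then $|w_t|\le C(t+1)^2\theta^t$. Choose $\ell$, then $\omega$, then $\varepsilon_0$. ∎

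### A.5 Fisher Information of the Remaining Directions

Let $a=D\Phi(x_t)(w+\lambda x_t)$. For an event $E\in\sigma(x_1,\dots,x_t)$, define
$$\lambda_E=\frac{\mathbb E_y[\langle a,\Phi(x_t)-\Psi_t\rangle\mid E]}{\tau_{t+1}},\qquad w_E=\mathbb E_y[Wa-\lambda_Ex_{t+1}\mid E]. \tag{14}$$
The next lemma says that, after these averages are removed, the tangent vector behaves like a random direction.

**Lemma 10.** *Fix $t\ge1$, $s\ge2$, $p,\delta>0$, and a bounded deterministic set $\mathcal N\subset\mathbb R^{n+1}$ with at most $e^{H_0n}$ points. There is $p'>0$ with the following property. Let $(w,\lambda)\in\mathcal N$ and $E_0\in\sigma(x_1,\dots,x_t)$ depend on $W$, with $\mathbb P_y(E_0)\ge p$. Then w.h.p. $E_0$ splits into a leftover set and cells $E\in\sigma(x_1,\dots,x_t)$ of probability at least $p'$, such that*
$$\mathbb E_y\big[\mathcal I_s(x_{t+1})[z]\mid E_0\big]\le C|(w,\lambda)|^2\,\mathbb E_y\big[i_s(f(x_{t+1}))\mid E_0\big]+\delta.$$
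*Here $z=Wa-w_E-\lambda_Ex_{t+1}$ on the cell $E$, and $z=Wa$ on the leftover set. The constant $C$ depends only on $L$ and $g$.*

*Proof.* We use parameters $k,K,\eta$. A quantity is *negligible* if it tends to zero in probability as $n\to\infty$, $\eta\to0$, $K\to\infty$ and $k\to\infty$, in this order. Constants in $O(\eta)$ may depend on everything except $n$ and $\eta$. Put $\rho=|(w,\lambda)|$.

**Step 1: the cells.** Let $\Pi$ project onto the span of $\Psi_1,\dots,\Psi_{t+s}$ and of the eigenvectors of $\mathbb E_y[aa^\top\mid E_0]$ with eigenvalue above $\eta^2$. Its rank is bounded independently of $n$. Partition $E_0\cap\{|x_t|\le R+2\}$ into boundedly many cells on which $\Pi a$ and $\langle a,\Phi(x_t)-\Psi_t\rangle$ vary by at most $\eta$. Discard the cells of probability below $p'$, with $p'$ so small that the leftover set has conditional probability at most $\eta$. Its contribution is negligible. On the cells, $|a|\le C\rho$.

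**Step 2: fresh directions.** Given $W$, draw $k$ independent pairs of paths up to time $t+1$. Path $j$ is conditioned on the union of the cells, and its partner $j^*$ is conditioned on the same cell $E$ as path $j$. The joint density is bounded, so Lemma 6 applies with label $(w,\lambda)$. Let $q^j$ be the last query of path $j$, and put
$$d_j=a^j-a^{j^*},\qquad b_j^0=(d_j,0)-\lambda_E(q^j-q^{j^*}).$$
Averaging $\hat Wb_j^0$ over the partner gives $z$. By Jensen's inequality and the law of large numbers, it suffices to show that, up to a negligible term,
$$\frac1k\sum_j\mathcal I_s(x_{t+1}^j)[\hat Wb_j^0]\le\frac{C\rho^2}k\sum_ji_s(f(x_{t+1}^j)). \tag{15}$$

Temporarily extend each path to time $t+s$. By (10) and Lemma 7, the fluctuation $\Phi(x_r)-\Psi_r$ of any state has inner product $o(1)$ with every $\Psi_{r'}$ and with the fluctuation of every other state. The same holds for its product with the vector $a$ of any path, unless it is that path's own state at time $t$. In that case the product is $\lambda_E\tau_{t+1}+O(\eta)$. Furthermore,
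$$|\Pi d_j|\le\eta,\qquad\mathbb E\langle d_i,d_j\rangle^2=O(\eta^2)\ \ (i\ne j),\qquad\langle q^j-q^{j^*},q^j\rangle=\tau_{t+1}+o(1).$$
Consequently $b_j^0$ has inner product $O(\eta)+o(1)$, in $L^2$, with each of the following: every query of the unextended paths, every other $b_i^0$, and every $(\Phi(x_r^i),0)$ with $t<r\le t+s$.

Replace $b_j^0$ by $b_j=\Pi_{\mathcal S^\perp}b_j^0=\Pi_{\mathcal S^\perp}(d_j,0)$, or by zero if this vector has norm below $1/k$. The change is negligible, and $b_j$ is $\mathcal F$-measurable. Let $O_{\mathcal A}$ be an $\mathcal F$-measurable orthonormal basis of $\mathcal A=\operatorname{span}(b_j)$. Put
$$Z=\hat WO_{\mathcal A},\qquad z_j=\hat Wb_j,\qquad\psi=O_{\mathcal A}^\top(\Phi,0),\qquad f_0=\hat W\Pi_{\mathcal A^\perp}(\Phi,0).$$
Then $f=f_0+Z\psi$. Under $\mathbb Q$, given $\mathcal F$ and $\hat W\Pi_{\mathcal A^\perp}$, the matrix $Z$ is Gaussian. Under the true law, $\psi$ tends to zero along continuations of the paths as $n\to\infty$ and $\eta\to0$.

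**Step 3: revealing the feedback through $Z$.** Fix $\hat W$, and continue the chain with fresh noise from $X_0=x_{t+1}^j$. Write the continuation as
$$\zeta_r=Z\psi(X_{r-1})+\xi_r',\qquad X_r=f_0(X_{r-1})+\zeta_r+\xi_r'',\qquad1\le r\le s.$$
Each $X_r$ is a function of $(\zeta,\xi'')$ that does not involve $Z$. The joint density of $(\zeta,\xi'')$ is a constant times
$$\exp\Big(-n\sum_r|\xi_r''|^2-n\sum_r|\zeta_r-Z\psi(X_{r-1})|^2\Big). \tag{16}$$
*It depends on $Z$ only through $Z^\top Z$ and the vectors $Z^\top\zeta_r$.*

Let $u=\sqrt{2n}\,\xi_1''$, a standard normal vector. Put $\hat u=\mathbb E[u\mid X_s,\zeta]$ and $M^\zeta=2\mathbb E[\hat u\hat u^\top\mid\zeta]$. Since $\mathbb E[\xi_1\mid X_s]=2\mathbb E[\xi_1''\mid X_s]$, Jensen's inequality gives $M_s(f(X_0))\preceq\mathbb EM^\zeta$.

We next bound the trace. By (B1), $\mathbb E|\hat u|^2\le2I(u;X_s,\zeta)$. The vector $\zeta$ is determined by $\xi_1'$, the components of $\xi'$ orthogonal to the range of $Z$, and the at most $ks$ coordinates of $\zeta_2,\dots,\zeta_s$ in that range. Given the first two items and the whole path, these coordinates are independent Gaussians of variance $1/(4n)$. They have bounded second moments, so they add only $O(\log n)$ to the mutual information. Hence
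$$\tfrac1n\operatorname{Tr}\mathbb EM^\zeta\le4\,i_s(f(X_0))+o(1). \tag{17}$$

**Step 4: an empirical matrix of bounded norm.** Let $D(\zeta)$ be the relative entropy of the law of $u$ given $\zeta$ with respect to the standard normal law. By the chain rule and (10),
$$\mathbb ED\le I(\xi'';\zeta)\le n\sum_r\operatorname{Var}\big(Z\psi(X_{r-1})\big)\le C^sk.$$
Put $\Sigma^\zeta=\mathbb E[uu^\top\mid\zeta]$ and $Y^\zeta=(\Sigma^\zeta-2I)_+$. Apply (B2) to $|\Pi'u|^2/4$, where $\Pi'$ projects onto the range of $Y^\zeta$. This gives $\operatorname{Tr}Y^\zeta\le4D(\zeta)$. Also $\mathbb EY^\zeta\preceq I$ and $M^\zeta\preceq4I+2Y^\zeta$.

Draw $K$ independent continuations, and let $\bar M_j$ be their average of $M^\zeta\mathbf 1\{D(\zeta)\le K^{1/4}\}$. The corresponding average of $Y^\zeta$ has mean squared Frobenius deviation at most $16K^{-1/2}$. So $\|\bar M_j\|\le8$ with probability at least $1-16K^{-1/2}$.

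For a fixed unit vector $v$, the variables $M^\zeta[v]$ and $\operatorname{Tr}M^\zeta/n$ have bounded second moments. Truncation and sampling therefore change their means negligibly. Define, with derivatives taken at $x_{t+1}^j$,
$$B_j=Df_0^\top\bar M_jDf_0+D\psi^\top D\psi.$$
The second term has rank at most $k$. Using $M_s\preceq I$ and (17), we obtain, up to negligible errors and probabilities,
$$\|B_j\|\le C,\qquad\mathcal I_s(x_{t+1}^j)[z_j]\le CB_j[z_j],\qquad\tfrac1n\operatorname{Tr}B_j\le C\,i_s(f(x_{t+1}^j)). \tag{18}$$

**Step 5: rotation invariance.** Let $\mathcal Z$ be the span of all $kKs$ sampled vectors $\zeta_r$. Let $\mathcal G$ be generated by $\mathcal F$, $\hat W\Pi_{\mathcal A^\perp}$, these vectors, their products with $Z^\top$, and $Z^\top Z$. By (16), every $B_j$ is $\mathcal G$-measurable. Again by (16), under $\mathbb Q$ the law of $Z$ given $\mathcal G$ is invariant under all rotations that fix $\mathcal Z$ pointwise.

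Put $z_j'=\Pi_{\mathcal Z^\perp}z_j$. Under the true law, each $\zeta_r$ differs negligibly from the fresh noise $\xi_r'$, so $z_j-z_j'$ is negligible. The $b_j$ are nearly orthogonal, so the matrix with columns $z_j'$ has norm at most $C\rho+1$, except with negligible probability.

On the event that this bound and $\max_j\|B_j\|\le C$ hold, the function
$$\Omega\mapsto\Big(\frac1k\sum_jB_j[\Omega z_j']\Big)^{1/2}$$
on $SO(\mathcal Z^\perp)$ has Lipschitz constant at most $C(\rho+1)/\sqrt k$. By (B5), for any fixed $\varepsilon>0$, the probability under $\mathbb Q$ that these bounds hold and
$$\Big(\frac1k\sum_jB_j[z_j']\Big)^{1/2}>\Big(\frac2{kn}\sum_j|z_j'|^2\operatorname{Tr}B_j\Big)^{1/2}+\varepsilon$$
is at most $2e^{-c'kn}$, with $c'$ independent of $k,K,\eta$.

The continuations are drawn from the same kernel under both laws, so the relative entropy is still at most $Hn$. By (B2), the true probability of this event is $O((H_0+\log k)/k)$, which tends to zero. Together with (18) and $|z_j|\le C\rho$, this proves (15).

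Fixing suitable $k,K,\eta$ gives the conclusion with probability at least $1/2$, and hence w.h.p. by our convention. ∎

### A.6 Proof of Proposition 4

Since $M_s\preceq I$, we may assume $s\ge4$. Let $y$ and a unit vector $v$ be arbitrary functions of $W$. Fix a small $\delta$, and a $\delta$-net $\mathcal N$ of the ball of radius $C^s$ in $\mathbb R^{n+1}$.

We construct tangents $v_t=w_t+\lambda_tx_t$ for $t\le s-2$. Start with a rounding $(w_1,\lambda_1)\in\mathcal N$ of $(v,0)$ and the trivial partition. At time $t$, apply Lemma 10 to each current cell, with horizon $s-t-1$. On each new cell, let $(w_{t+1},\lambda_{t+1})$ be the rounding of (14). On leftover sets, let the tangent be zero from then on. The number of cells is bounded independently of $n$. Each step multiplies $|(w_t,\lambda_t)|$ by at most $C$, before rounding.

**Decay of the tangents.** Suppose $|m_t|+|\tau_t-\tau_*|\le\varepsilon$, and let $E$ be a new cell. Then $|\Psi_t|+|\tau_{t+1}-\tau_*|\le C\varepsilon$. By (10) and Lemma 7, $\mathbb E_y[\Phi(x_t)\mid E]=\Psi_t+o(1)$. Hence
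$$(w_E,\lambda_E)=\operatorname{diag}(W,1)\,b+O(\varepsilon)|(w_t,\lambda_t)|+o(1),\qquad b=\mathbb E_y[\mathcal K(x_t)\mid E]\,(w_t,\lambda_t).$$

Include $b$ and $(w_t,\lambda_t)$ in the list $U$ of Lemma 7(a). Let $\mu_0$ be the law of $x_t$ given $\hat U$. Let $\mu$ be the same law when, given $W$, the path is conditioned on $E$. Then $b=(\mathbb E_\mu\mathcal K)(w_t,\lambda_t)+o(1)$. Since $p'\mu\le\mu_0$,
$$p'\,\mathrm{KL}(\mu\|\gamma_{\hat m_t,\hat\tau_t})\le\mathrm{KL}(\mu_0\|\gamma_{\hat m_t,\hat\tau_t})+\log2=o(n).$$
It follows that $\mu\in\mathcal M_{C\varepsilon}$ w.h.p.

Choose $\varepsilon$ small in terms of the constants $\varepsilon_0$ and $\ell$ of Lemma 9. Then $\ell$ consecutive steps of this kind halve $|(w_t,\lambda_t)|$, up to $C\delta+o(1)$. By Lemma 8, all but $N_0(\varepsilon)$ of the consecutive blocks of length $\ell$ consist of such steps. For $\delta$ small in terms of $s$, we therefore have on every cell
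$$|(w_t,\lambda_t)|\le C\theta^t, \tag{19}$$
with $C$ and $\theta$ independent of $s$.

**Summation.** Let $F$ be bounded with $\operatorname{Var}_yF(x_s)\le1$. Put $F_t=P^{s-t}F$ and $z_{t+1}=Df(x_t)v_t-v_{t+1}$. Since $\nabla F_t(x_t)=Df(x_t)^\top\mathbb E[\nabla F_{t+1}(x_{t+1})\mid x_t]$,
$$\mathbb E_y\langle\nabla F_1(x_1),v_1\rangle=\sum_{t=2}^{s-2}\mathbb E_y\langle\nabla F_t(x_t),z_t\rangle+\mathbb E_y\langle\nabla F_{s-2}(x_{s-2}),v_{s-2}\rangle.$$
By (2) and Cauchy–Schwarz, the term with $z_t$ is at most $(n\,\mathbb E_y\mathcal I_{s-t}(x_t)[z_t])^{1/2}$. The last term is at most $C\theta^s\sqrt n$, and the rounding errors contribute $O(\delta\sqrt n)$.

Also by (2), the supremum of $\mathbb E_y\langle\nabla F_1(x_1),v\rangle$ over such $F$ equals $\sqrt{nM_s(y)[v]}$. Lemma 10 and (19), with $\delta$ small in terms of $s$, now give
$$\sqrt{M_s(y)[v]}\le C\theta^s+C\sum_{t=2}^{s-2}\theta^t\big(\mathbb E_y\,i_{s-t}(f(x_t))\big)^{1/2}.$$
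Squaring and applying Cauchy–Schwarz proves (5). ∎

## References

- M. Arnese, K. Hu (2026). Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics. arXiv:2604.05234.
- D. Bakry, I. Gentil, M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- G. Ben Arous, A. Guionnet (1995). Large deviations for Langevin spin glass dynamics. *Probab. Theory Relat. Fields* 102.
- E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
- A. Crisanti, H. Sompolinsky (1987). Dynamics of spin systems with randomly asymmetric bonds: Langevin dynamics and a spherical model. *Phys. Rev. A* 36.
- J. Drgoňa, S. Mukherjee, J. Zhang, F. Liu, M. Halappanavar (2021). On the stochastic stability of deep Markov models. *NeurIPS*; arXiv:2111.04601.
- A. Eberle (2016). Reflection couplings and contraction rates for diffusions. *Probab. Theory Relat. Fields* 166.
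- K. Kuwada (2010). Duality on gradient estimates and Wasserstein controls. *J. Funct. Anal.* 258.
- N. Lawrence, P. Loewen, M. Forbes, J. Backström, R. B. Gopaluni (2020). Almost surely stable deep dynamics. *NeurIPS*; arXiv:2103.14722.
- M. Mézard, J. Sakellariou (2011). Exact mean field inference in asymmetric kinetic Ising systems. arXiv:1103.3433.
- L. Molgedey, J. Schuchhardt, H. G. Schuster (1992). Suppressing chaos in neural networks by noise. *Phys. Rev. Lett.* 69.
- P. Monmarché (2022). Wasserstein contraction and Poincaré inequalities for elliptic diffusions at high temperature. arXiv:2201.07523.
- O. Moynot, M. Samuelides (2002). Large deviations and mean-field theory for asymmetric random recurrent neural networks. *Probab. Theory Relat. Fields* 123.
- OpenAI (2026). Cutoff throughout the high-temperature Sherrington–Kirkpatrick phase. Preprint, github.com/openai/math.
- F. Pedrotti, J. Salez (2025). A transport approach to the cutoff phenomenon. arXiv:2509.08560.
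- Y. Polyanskiy, Y. Wu (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory* 62.
- D. Russo, J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- H. Sompolinsky, A. Crisanti, H.-J. Sommers (1988). Chaos in random neural networks. *Phys. Rev. Lett.* 61.
- M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- J. Touboul (2026). Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang. arXiv:2610.38893.
- G. Wainrib, J. Touboul (2013). Topological and dynamical complexity of random neural networks. *Phys. Rev. Lett.* 110.
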